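# Convergence Rate of Coupling-based Normalizing Flows beyond Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling-based normalizing flows alternate fixed random rotations with layers that modify half of the coordinates. Draxler, Schnörr and Köthe proved that they remove the covariance part of the maximum likelihood loss at a linear rate in the depth, and left the non-Gaussian part open. We answer this question in the same architecture. For every $D$-dimensional distribution with Fisher information $O(D)$ and exponential tails, $O(\log(D/\varepsilon))$ well-conditioned affine blocks bring the *entire* Kullback–Leibler divergence below $\varepsilon$. This depth is optimal. The blocks can be chosen one after another, but they must be allowed to raise the loss temporarily: greedy training has a sharp resolution limit at signal-to-noise ratio one. On all data, it removes the loss that is visible at this noise level at a dimension-free rate. At every higher ratio, it needs $\Omega(D/\log D)$ blocks on some smooth Gaussian mixture.

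## 1 Introduction

Normalizing flows model a distribution by an invertible map that sends the data to a standard normal. Coupling flows such as RealNVP [2] build this map from blocks. In the version studied by Draxler, Schnörr and Köthe [1], each block applies a frozen random rotation and then transforms half of the coordinates as a function of the other half.

These authors split the maximum likelihood loss as $\mathcal L=\mathcal G+\mathcal S$. The *non-Standardness* $\mathcal S$ depends on the first two moments, and the *non-Gaussianity* $\mathcal G$ is the remainder. By adding up the contributions of isolated blocks, they proved that $\mathcal S$ converges linearly in the depth. Two questions remain. Does the entire loss converge linearly? And can isolated blocks account for this?

We show that the first answer is yes and the second is no, and we locate the point at which isolated blocks fail. Our contributions are:

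- The entire loss converges linearly, at a rate that depends on neither the dimension nor the data (Theorem 3). The couplings are affine, the rotations are random, there is no padding, and every block is as close to an isometry as desired. The resulting depth is optimal up to a constant (Proposition 2).
- A single nonlinear block removes a fixed fraction of the loss that remains visible under noise stronger than the signal, up to an additive constant. This yields a dimension-free rate for greedy training on arbitrary data (Theorem 1, Corollary 1).
- This noise level is a sharp threshold. Under any weaker noise, every sequential procedure that never raises the loss needs $\Omega(D/\log D)$ blocks in the worst case, whichever coupling function it uses (Theorem 2).

Together, Theorems 2 and 3 show that cooperation between blocks can reduce the depth exponentially.

## 2 Related work

Affine coupling flows are universal under weak convergence [3] and in Wasserstein distance [4]; see [9] for recent work on distributional universality of flows. Koehler, Mehta and Risteski [4] use ill-conditioned layers and pose convergence in KL divergence as an open problem. Lee et al. [5] obtain well-conditioned flows for log-concave data. They pad the data, work in Wasserstein distance and state no depth bound.

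Closest to our work are [1] and its successors. The rate in [1] concerns only $\mathcal S$, and it tends to one as $\mathcal S$ grows. For Gaussian data, [7] contrasts coupling flows with Gaussianization, whose depth grows linearly in $D$. Our Theorem 2 shows that nearly the same growth affects greedily trained couplings on non-Gaussian data. In [6], greedy training with optimized rotations is shown to converge in the sense that the gain of a further block vanishes. This does not bound the remaining loss.

We use several known ideas. The optimal single affine layer is from [8]. That random measurements act like additive Gaussian noise is a principle of compressed sensing [10, 11]; see [12] for entropic bounds on random projections. Our hard distribution comes from soft covering [13, 14]. The regularity of random marginals is the Fourier argument behind projection theorems [15], and the passage from Hellinger distance to KL divergence follows [16]. Storing a grid cell in half of the coordinates is from [4], and sorting cells by radius appears in [6]. To our knowledge, neither the linear rate for the entire loss in this architecture nor the threshold has appeared in the literature.

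## 3 Coupling-based normalizing flows

Let $D=2k\ge6$. We write $\mathcal N$ for the standard normal distribution in any dimension and $\phi$ for its density. The loss of a flow $F$ on data $X$ is $\mathcal L(F(X))$, where
$$\mathcal L(Y)=\mathrm{KL}(Y\,\|\,\mathcal N).$$

A block draws a Haar-distributed $Q\in O(D)$ and splits $Qx=(p,a)$ into a passive and an active half. It then applies
$$c(p,a)=\big(r\odot p+u,\ (c_i(a_i;p))_{i\le k}\big).$$
Here $r>0$ and $u$ are the ActNorm parameters. Each $c_i(\cdot\,;p)$ is an increasing bijection of $\mathbb R$ that is locally absolutely continuous together with its inverse. This covers affine and spline couplings. In an *affine* coupling, $c_i=b_i(p)a_i+t_i(p)$. We work with the population loss and do not limit the size of the conditioner networks.

The partial products of independent Haar matrices are again independent and Haar-distributed, and the loss is rotation invariant. We may therefore write the blocks as $f_l=Q_l^\top\circ c_l\circ Q_l$ with independent $Q_l$. A trivial block is then the identity. We denote the projection onto the passive space by $\Pi$, set $\Pi^\perp=I-\Pi$, and let $X_l=f_l(X_{l-1})$ with $X_0=X$.

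We distinguish three nested classes of training rules:

- A rule is **sequential** if $f_l$ depends only on the data distribution and $Q_1,\dots,Q_l$.
- A sequential rule is **descending** if no block raises the loss.
- A sequential rule is **greedy** if each block lowers the loss at least as much as every affine coupling with the same rotation.

A flow is **$\kappa$-conditioned** on a set if, for every input in that set, the Jacobian of every block has all singular values in $[1-\kappa,1+\kappa]$. The restriction to a set is needed because an affine coupling with non-constant scale is never globally Lipschitz.

## 4 Coupling layers as denoising transformation

What does the passive half reveal about a point $x$? We have $2\Pi x=x+(2\Pi-I)x$. The second term has length $|x|$ and a nearly uniform direction. This suggests that a conditioner sees the data through noise as strong as the signal. We therefore define the **loss visible at signal-to-noise ratio $s$**:
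$$\mathcal L_s(X)=\mathcal L(\mathsf N_sX),\qquad \mathsf N_sX=\frac{\sqrt s\,X+Z}{\sqrt{1+s}},$$
where $Z\sim\mathcal N$ is independent of $X$. It increases from $0$ to $\mathcal L(X)$ as $s$ runs from $0$ to $\infty$.

We also need the part of the loss that is accessible to a block with a given rotation. For a passive coordinate, let $\mu_i$ be its marginal density. For an active coordinate, let $\mu_i$ be its conditional density given $p$. Let $g_i$ be $\log(\mu_i/\phi)$ evaluated at that coordinate, and let $\rho$ be the density of $X$. Set
$$V=\sum_{i=1}^D\mathbb E g_i,\qquad \Gamma(X)=\log\frac{\rho(X)}{\phi(X)}.$$

**Proposition 1** (Proof in Appendix A.1). *Let $\mathcal L(X)<\infty$, and let $X'$ be the output of a block that does not raise the loss. Then*
$$\mathcal L(X)-\mathcal L(X')\le V,\qquad \mathbb E|X'-X|^2\le8V,\qquad \mathbb E\big(|\Gamma(X')-\Gamma(X)|-2\big)_+\le2eDV.$$

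So if little loss is accessible, a descending rule can hardly move the data. In particular, it can do little to prepare them for later blocks.

## 5 Explicit convergence rate

### 5.1 Single coupling block guarantee

Let $\Delta(X)$ be the loss reduction of the best affine coupling, averaged over the rotation.

**Theorem 1** (Proof in Appendix A.2). *There is a universal constant $C$ such that every $X$ with finite loss satisfies*
$$W_2^2(\mathsf N_1X,\mathcal N)\le C(\Delta+1).$$
*Moreover,*
$$\mathcal L_s(X)\le\frac{Cs}{1-s}(\Delta+1)\quad\text{for }s<1,\qquad \mathcal L_1(X)\le C\Big(\Delta+\sqrt{D(\Delta+1)}\Big).$$

No smoothness or independence is assumed. The additive constant refers to the total loss, which is typically of order $D$.

### 5.2 Deep network guarantee for greedy training

The expected gains of all blocks sum to at most $\mathcal L(X)$. Applying Theorem 1 to each $X_l$ and using Jensen's inequality gives:

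**Corollary 1.** *Let $l$ be uniform on $\{0,\dots,L-1\}$ and $\bar\Delta=\mathcal L(X)/L+1$. Every greedy rule satisfies*
$$\mathbb E\,\mathcal L_s(X_l)\le\frac{Cs}{1-s}\bar\Delta\quad\text{for }s<1,\qquad \mathbb E\,\mathcal L_1(X_l)\le C\Big(\bar\Delta+\sqrt{D\bar\Delta}\Big).$$

For $s\le1$, the visible loss per dimension thus decays at a dimension-free rate, down to a floor that vanishes as $D\to\infty$. **This fails for every $s>1$:**

**Theorem 2** (Proof in Appendix A.3). *For every $s>1$ there is $c>0$ with the following property. For all large even $D$, there is a finite mixture $X$ of Gaussians with covariance $I/s$ and with $\mathcal S(X)\le e^{-cD}$ such that, for every descending rule and every $L\le cD/\log D$,*
$$\mathcal L(X_L)\ge\mathcal L(X)-e^{-cD}\qquad\text{and}\qquad\mathcal L_s(X_L)\ge cD$$
*with probability at least $1-e^{-cD}$.*

These data are smooth and essentially white. Since $\mathcal L_s\le\frac s2W_2^2(\cdot,\mathcal N)$, the latent code also stays at Wasserstein distance $\Omega(\sqrt D)$ from the standard normal.

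### 5.3 Deep network guarantee for the entire loss

We now let blocks raise the loss.

**Assumption 1.** *For some $K\ge1$, the data have a weakly differentiable density $\rho$ with*
$$J(X)=\int\frac{|\nabla\rho|^2}{\rho}\le KD\qquad\text{and}\qquad\mathbb E\exp\big(|X|/\sqrt{KD}\big)\le e.$$

This includes all data with bounded coordinates after adding Gaussian noise of a fixed variance. The mixtures in Theorem 2 satisfy it with $K$ depending only on $s$.

**Theorem 3** (Proof in Appendix A.4). *For every $\kappa\in(0,1)$ there is a constant $C_\kappa$ with the following property. Let Assumption 1 hold, let $\varepsilon\in(0,1]$, and let*
$$L\ge C_\kappa\log(KD/\varepsilon).$$
*There is a sequential rule with affine couplings such that, with probability at least $1-\varepsilon$, the flow is $\kappa$-conditioned on the ball of radius $KD/\varepsilon$ and $\mathcal L(X_L)\le\varepsilon$.*

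The Gaussian log-Sobolev inequality gives $\mathcal L(X)\le4KD$. End-to-end training can fall back on the identity when the construction fails. Choosing $\varepsilon=KDe^{-L/C_\kappa}$ whenever this is at most one, we find that **the entire loss converges linearly**:
$$\mathbb E_{Q_1,\dots,Q_L}\ \inf_F\mathcal L(F(X))\le5(KD)^2\gamma^L,\qquad\gamma=e^{-1/C_\kappa}<1.$$
The infimum runs over affine flows that are $\kappa$-conditioned on the ball of radius $KD$. The logarithmic depth cannot be improved:

**Proposition 2** (Proof in Appendix A.5). *For all $D$, $L$ and $\kappa$, there are data satisfying Assumption 1 with $K=4$ on which every flow of $L$ blocks that is $\kappa$-conditioned on the ball of radius $\sqrt D$ has loss at least $e^{-16}D(1+\kappa)^{-4L}$.*

The proof of Theorem 3 runs whitening in reverse. Linear blocks first flatten the data towards a half-dimensional plane, which raises the loss. Almost any passive space can then read off the position in that plane. One nonlinear block acts on this information, and further linear blocks undo the flattening.

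## 6 Conclusion

The linear convergence found in [1] extends from the covariance to the entire KL divergence, but its explanation by isolated blocks does not. At a depth independent of the dimension, such blocks resolve the data up to signal-to-noise ratio one and in general no further.

Our results concern depth. The conditioners in Theorem 3 are tables of exponential size, and compositions of its blocks can have polynomially large condition numbers. We do not claim that gradient descent finds them. Corollary 1 controls a typical depth rather than the last one. We also leave open whether exactly greedy training needs much more than $D/\log D$ blocks on the mixtures of Theorem 2.

# Appendix

## A Detailed proofs

Constants $c,C$ may change from line to line. We use the following standard facts; see [17] for the first two.

- **(F1)** With $\mathcal I(Y)=J(Y)-2D+\mathbb E|Y|^2$, the Talagrand, log-Sobolev and HWI inequalities give $W_2^2(Y,\mathcal N)\le2\mathcal L(Y)\le\mathcal I(Y)$ and $\mathcal L(Y)\le W_2(Y,\mathcal N)\sqrt{\mathcal I(Y)}$.
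- **(F2)** A density $g$ relative to the uniform distribution satisfies $\int g\log g\le\alpha\int|\nabla g|^2/g$. One can take $\alpha=1/(2D-2)$ on the unit sphere of $\mathbb R^D$, and $\alpha=\eta^2$ on a cube of side $\eta$.
- **(F3)** By joint convexity, $\mathrm{KL}(Y+\sigma Z\,\|\,Y'+\sigma Z)\le W_2^2(Y,Y')/(2\sigma^2)$ for independent $Z\sim\mathcal N$.
- **(F4)** A function on $SO(D)^b$ that is $\lambda$-Lipschitz in the Frobenius norm exceeds its Haar mean by $t$ with probability at most $\exp(-(D-2)t^2/(24\lambda^2))$ [18, Theorem 5.17].
- **(F5)** A standard Gaussian $k\times k$ matrix $G$ satisfies $\mathbb P(\|G^{-1}\|\ge\sqrt k/u)\le3u$ [19].

### A.1 Proof of Proposition 1

The product $\prod_i\mu_i$ is a probability density, so $\mathcal L(X)-V=\mathrm{KL}(\rho\,\|\prod_i\mu_i)\ge0$ and $V$ is finite. Denote the quantities after the block by primes, in the same rotated coordinates. The block divides each $\mu_i$ by the derivative of the corresponding coordinate map, and it divides $\rho$ by the product of these derivatives. Hence
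$$\Gamma(X')-\Gamma(X)=\sum_i(g_i'-g_i).\tag{1}$$
Taking expectations gives $\mathcal L(X)-\mathcal L(X')=V-V'$. Thus $0\le V'\le V$, and the first claim follows.

Each coordinate map is increasing, so it is the optimal transport from $\mu_i$ to $\mu_i'$. By (F1) and the triangle inequality, its mean squared displacement is at most $4(\mathbb Eg_i+\mathbb Eg_i')$. Summing gives the second claim.

For real $g$ we have $g-1+e^{-g}\ge\min(g^2,|g|)/e$. Therefore
$$(|g|-1/D)_+\le eD\,(g-1+e^{-g}).$$
Apply this to the $2D$ terms in (1), and use $\mathbb Ee^{-g_i}\le1$ and $\mathbb Ee^{-g_i'}\le1$. This gives the third claim. ∎

### A.2 Proof of Theorem 1

Expectations include the rotation. Let $m=\mathbb E[a\mid p,Q]$ and $\sigma^2=\mathbb E[|a-m|^2\mid p,Q]/k$. The affine coupling $a\mapsto(a-m)/\sigma$ has mean gain $\frac12\mathbb E[|m|^2+k(\sigma^2-1-\log\sigma^2)]$. Since $\log\sigma\le\sigma-1$,
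$$\mathbb E|m|^2+k\,\mathbb E(\sigma-1)^2\le2\Delta.\tag{2}$$
The variable $B=|p|^2/|X|^2$ is independent of $X$ and has law $\mathrm{Beta}(D/4,D/4)$. In particular,
$$\mathbb E(2B-1)^2=\frac2{D+2},\qquad\mathbb E\frac{(2B-1)^2}{B(1-B)}=\frac8{D-4}.\tag{3}$$

**The radius.** Put $\varrho^2=\mathbb E[|a|^2\mid p,Q]=|m|^2+k\sigma^2$. By (2), $\mathbb E(\varrho-\sqrt k)^2\le2\Delta$, and so $\mathbb E|X|^2=2\mathbb E\varrho^2\le2D+8\Delta$. Then (3) gives
$$\mathbb E(|a|-|p|)^2\le\mathbb E|X|^2\,\mathbb E(2B-1)^2\le C(\Delta+1).$$
The left side bounds $\mathbb E(\varrho-|p|)^2$ by the conditional Minkowski inequality. It also bounds $\mathbb E(|X|-\sqrt2|p|)^2$. Together,
$$\mathbb E(|X|-\sqrt D)^2\le C(\Delta+1).\tag{4}$$

**The direction.** Let $\theta=X/|X|$, $\omega=\Pi X/|\Pi X|$ and $\tau=\langle\theta,\omega\rangle=\sqrt B$. Given $X$, the law of $\omega$ is invariant under rotations that fix $\theta$. Its density relative to the uniform distribution is therefore proportional to
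$$\tau^{k-1}(1-\tau^2)^{(1-k)/2}\,\mathbf 1_{\tau>0}.$$
This kernel is in $W^{1,1}$ of the sphere. Indeed, it vanishes on the equator, and its gradient has a pole of order $k<D-1$. The spherical gradient of $\tau$ is $\theta-\tau\omega=\Pi^\perp\theta$. Hence the unconditional density $g$ of $\omega$ satisfies
$$\nabla\log g(\omega)=(k-1)\,\mathbb E\Big[\frac{\Pi^\perp\theta}{\tau(1-\tau^2)}\,\Big|\,\omega\Big].$$
We have $|\Pi^\perp\theta|^2=1-B$ and $|1-\sqrt8\,\tau(1-\tau^2)|\le C|2B-1|$. By (3), replacing $1/(\tau(1-\tau^2))$ by $\sqrt8$ changes the integrand by at most $C/D$ in mean square. By (4), replacing $\Pi^\perp\theta$ by $\Pi^\perp X/\sqrt D$ changes it by at most $C(\Delta+1)/D$ in mean square. Finally, $\omega$ is a function of $(p,Q)$, so
$$\mathbb E\big|\mathbb E[\Pi^\perp X\mid\omega]\big|^2\le\mathbb E|m|^2\le2\Delta.$$
Thus $\mathbb E|\nabla\log g|^2\le CD(\Delta+1)$, and (F2) gives $\int g\log g\le C(\Delta+1)$.

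**Comparison with Gaussian noise.** Write $\omega=\tau\theta+\sqrt{1-\tau^2}\,\nu$. Given $X$, the vector $\nu$ is uniform on the unit sphere of $\theta^\perp$. Take a standard normal scalar $\xi$ and chi variables $\chi_{D-1},\chi_D$, all independent of each other and of $(X,Q)$. Set
$$Z=\xi\theta+\chi_{D-1}\nu,\qquad Y=\chi_D\,\omega.$$
Then $Z\sim\mathcal N$ is independent of $X$, and $\mathcal L(Y)=\int g\log g$.

Both $(X+Z)/\sqrt2$ and $Y$ are combinations of $\theta$ and $\nu$. By (3) and (4), all four coefficients differ from $\sqrt{D/2}$ by at most $C(\Delta+1)$ in mean square. So $W_2^2(\mathsf N_1X,Y)\le C(\Delta+1)$. Talagrand's inequality for $Y$ now proves the first claim.

For $s<1$, the vector $\mathsf N_sX$ has the law of $\sqrt\lambda\,\mathsf N_1X+\sqrt{1-\lambda}\,Z'$ with $\lambda=2s/(1+s)$. By (F3), $\mathcal L_s\le\frac s{1-s}W_2^2(\mathsf N_1X,\mathcal N)$. For $s=1$, we have $J(\mathsf N_1X)\le2D$ and hence $\mathcal I(\mathsf N_1X)\le C(D+\Delta)$. The HWI inequality gives the last claim. ∎

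### A.3 Proof of Theorem 2

Let $P$ consist of the first $n=k+1$ rows of a Haar matrix. Write $\mathsf H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$. This is at most $\mathrm{KL}(\mu\|\nu)$ and at most $\|\mu-\nu\|_1$.

#### A.3.1 Stability of random marginals

Small displacements can create arbitrarily fine structure. The next lemma shows that a fresh rotation hides it. The linear dependence on the errors is what allows us to iterate.

**Lemma 1.** *Let $X,Y$ have densities and be jointly independent of $P$. Put $\iota(Y)=\mathbb E(\Gamma(Y)-D\log D)_+$. For large $D$ and a universal $C$,*
$$\mathbb E_P\,\mathcal L(PY)\le D^C\Big(\mathbb E_P\,\mathsf H^2(PX,\mathcal N)+\mathbb E|X-Y|^2+\iota(Y)+e^{-D}\Big).$$

*Proof.* Split the density of $Y$ as $\rho_0+\rho_1$, where $\rho_0$ is its restriction to the set on which it is at most $eD^D\phi$. Then $\|\rho_1\|_1\le\iota$. The function $u=\rho_0-\phi$ satisfies $\|u\|_2^2\le2eD^D$.

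The marginal $u_P$ has Fourier transform $\hat u(P^\top\xi)$. In polar coordinates,
$$\mathbb E_P\int_{\mathbb R^n}|\xi|^{D-n}|\hat u(P^\top\xi)|^2d\xi=\frac{|S^{n-1}|}{|S^{D-1}|}\|\hat u\|_2^2.\tag{5}$$

Let $\sigma=D^{-30}$, and let $v^{(j)}$ denote the convolution of $v$ with $\mathcal N(0,j^2\sigma^2I_n)$. Consider the central difference
$$\mathcal Mv=\binom{2D}D^{-1}\sum_{j=-D}^D(-1)^j\binom{2D}{D+j}v^{(j)}=v-\sum_{j=1}^D\lambda_jv^{(j)},\qquad|\lambda_j|\le2.$$
Its Fourier multiplier is $\binom{2D}D^{-1}\mathbb E\,(2\sin(\sigma|\xi|z/2))^{2D}$ with a standard normal scalar $z$. Since $|\sin x|\le\min(1,|x|)$, the square of the multiplier is at most $(2D+1)^2(\sigma\sqrt D|\xi|)^{D-n}$.

For large $D$, we have $(2\pi)^{D-n}|S^{n-1}|/|S^{D-1}|\le D^D$ and $(\sigma\sqrt D)^{D-n}\le D^{-7D}$. Plancherel's theorem and (5) give $\mathbb E_P\|\mathcal Mu_P\|_2^2\le D^{-4D}$.

Let $\mu$ be the density of $PY$, and let $\mathcal B\subset\mathbb R^n$ be the ball of radius $D$. Using Cauchy–Schwarz for $u_P$ and the $L^1$ bound for $\rho_1$, we obtain
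$$\mathbb E_P\int_{\mathcal B}|\mathcal M(\mu-\phi)|\le D^{-D}+(2D+1)\iota.\tag{6}$$

Put $\Psi(x,y)=\min(|x|,x^2/y)$. Distinguishing $x\le4y$ from $x>4y$ shows
$$(\sqrt x-\sqrt y)^2\le\Psi(x-y,y)\le9(\sqrt x-\sqrt y)^2.$$
Also $\Psi(\sum_{j=0}^Dx_j,y)\le(D+1)^2\sum_j\Psi(x_j,y)$, and $\phi^{(j)}\le2\phi$ on $\mathcal B$. We apply these facts on $\mathcal B$ to
$$\mu-\phi=\mathcal M(\mu-\phi)+\sum_{j=1}^D\lambda_j(\mu^{(j)}-\phi^{(j)}).$$
Outside $\mathcal B$, the mass of $\mu+\phi$ is at most $\iota+(eD^D+1)\mathcal N(\mathcal B^c)\le\iota+e^{-D}$. With (6), this yields
$$\mathbb E_P\mathsf H^2(\mu,\phi)\le D^C\Big(\sum_{j=1}^D\mathbb E_P\mathsf H^2(\mu^{(j)},\phi^{(j)})+\iota+e^{-D}\Big).$$
By the triangle inequality, (F3) and data processing,
$$\mathsf H^2(\mu^{(j)},\phi^{(j)})\le\sigma^{-2}\mathbb E|X-Y|^2+2\mathsf H^2(PX,\mathcal N).$$

It remains to pass to the KL divergence. For $f\ge0$ and $T=D\log D$,
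$$f\log f-f+1\le(2+\log_+f)(\sqrt f-1)^2\le(2+T)(\sqrt f-1)^2+f(\log f-T)_+.$$
Insert $f=\mu/\phi$ and integrate against $\phi$. The last term is convex in $f$, and $f$ is a conditional expectation of the full density ratio. So its integral is at most $\iota$. Hence $\mathcal L(PY)\le(2+T)\mathsf H^2(\mu,\phi)+\iota$. ∎

#### A.3.2 The data

Because $s>1$, we have $\sqrt s<(1+s)/2$. Choose
$$\tfrac14\log s<R'<R<\tfrac12\log\tfrac{1+s}2.$$
Draw $M=\lceil e^{RD}\rceil$ independent centers from $\mathcal N(0,(1-1/s)I)$. Let $X$ be a uniformly chosen center plus $\mathcal N(0,I/s)$ noise. Averaged over the draw of the centers, $X$ is standard normal.

For fixed $P$, the density $\nu(y)$ of $PX$ is an average of $M$ independent terms with mean $\phi(y)$. Split each term according to whether it exceeds $e^{R'D}\phi(y)$. The small parts have variance at most $e^{R'D}\phi(y)^2$. Bounding the large parts by their means gives
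$$\mathbb E\|\nu-\phi\|_1\le\sqrt{e^{R'D}/M}+2\,\mathbb P\Big(\tfrac n2\log s+\tfrac12(|Z|^2-|Z'|^2)>R'D\Big),$$
where $Z,Z'$ are correlated standard normal vectors in $\mathbb R^n$. Chi-square tail bounds make the right side at most $e^{-cD}$.

Next, $\Gamma(X)\le\frac D2\log s+\frac12|X|^2$. The mean and second moment matrix of $X$ differ from $0$ and $I$ by $O(D^2/M)$ in expected squared Frobenius norm. By Markov's inequality, we can fix the centers so that
$$\mathbb E_P\mathsf H^2(PX,\mathcal N),\qquad\mathbb E\big(\Gamma(X)-\tfrac12D\log D\big)_+,\qquad\big|\mathbb E|X|^2-D\big|,\qquad\mathcal S(X)\tag{7}$$
are all at most $e^{-cD}$, and $\mathbb Ee^{|X|/\sqrt D}\le C$. Since $J(X)\le sD$, Assumption 1 holds with $K$ depending only on $s$.

#### A.3.3 Summary

Let $V_l$ be the loss accessible to block $l$, and put $\Sigma_l=\sum_{j\le l}\mathbb EV_j$. For $l\le D$, Proposition 1 and (7) give
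$$\mathbb E|X_l-X|^2\le8D\Sigma_l,\qquad\mathbb E\,\iota(X_l)\le e^{-cD}+2eD\Sigma_l.$$
Each of the $D$ summands of $V_{l+1}$ is at most the loss of a marginal on $k+1$ coordinates. The rotation $Q_{l+1}$ is independent of the earlier blocks. Applying Lemma 1 conditionally on those blocks gives
$$\mathbb EV_{l+1}\le D^C(e^{-cD}+\Sigma_l).$$
Hence $\Sigma_L\le(1+D^C)^Le^{-cD}\le e^{-cD/2}$ for $L\le c'D/\log D$.

By Markov's inequality, outside an exponentially unlikely set of rotations, the total gain is exponentially small and $\mathbb E_X|X_L-X|^2\le1$. In that case $\mathbb E|\mathsf N_sX_L|^2\ge D-O(\sqrt D)$. Moreover, $\mathsf N_sX_L$ has root mean square distance at most $\sqrt{2D/(1+s)}+1$ from its rescaled center. Conditioning on the center bounds its entropy by
$$\log M+\frac D2\log\frac{4\pi e}{1+s}+O(\sqrt D).$$
Therefore $\mathcal L_s(X_L)\ge\frac D2\log\frac{1+s}2-RD-O(\sqrt D)\ge cD$. ∎

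### A.4 Proof of Theorem 3

In this section, constants may depend on $\kappa$. All constructions are sequential, and unused blocks are the identity.

#### A.4.1 Linear maps

**Lemma 2.** *Let $\det M=1$, $\|M\|,\|M^{-1}\|\le H$, $H\ge2$ and $0<\delta\le1/2$. With probability at least $1-\delta$, $C\log(H/\delta)$ linear blocks compose to $(I+E)M$ with $\|E\|\le\delta$. Each block has determinant one and is within $\kappa$ of $I$.*

*Proof.* The map $A\mapsto\mathbb E[\Pi^\perp A\Pi]$ is self-adjoint and commutes with orthogonal conjugation. By Schur's lemma, it is scalar on the traceless symmetric matrices and on the antisymmetric matrices. Evaluating $\mathbb E\|\Pi^\perp A\Pi\|_F^2$ gives the two scalars
$$\frac{k^2}{(D-1)(D+2)}\qquad\text{and}\qquad\frac{k^2}{D(D-1)}.$$
Both exceed $1/5$. So for traceless $A$, there is $B$ with $\|B\|\le10\|A\|$ and $\mathbb E[\Pi^\perp B\Pi]=A$.

Call a batch of $b$ fresh rotations *good* if
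$$\Big\|\frac1b\sum_{l=1}^b\Pi_l^\perp B\Pi_l-A\Big\|\le\|A\|/8.$$
For fixed unit vectors, the bilinear form of the average is $4\|B\|/\sqrt b$-Lipschitz in the rotations. The projections have the same law under $SO(D)$ as under $O(D)$. By (F4) and two $1/4$-nets of the sphere, a batch is bad with probability at most $81^De^{-cbD}$. This is at most $1/2$ for a universal $b$.

Fix a sufficiently small $r\le\kappa/10$. Suppose that the current product $N$ and a target $M'$ of determinant one satisfy $M'N^{-1}=e^A$ with $\|A\|\le r$. Then $A$ is traceless. Apply the blocks $I+b^{-1}\Pi_l^\perp B\Pi_l$, and write the new residual as $e^{A'}$. Expanding the product gives
$$\|A'\|\le\Big\|\frac1b\sum_l\Pi_l^\perp B\Pi_l-A\Big\|+C\|A\|^2.$$
A good batch therefore shrinks the residual by a factor of four.

To make this sequential, we must also handle bad batches, which are only recognized afterwards. For this purpose, measure the residual by the right-invariant path distance $d$ on $SL(D)$ that is induced by the operator norm. Near the identity, $d(I,e^A)=\|A\|(1+O(\|A\|))$ uniformly in $D$. By the polar decomposition, $d(I,M)\le\pi+\log H$.

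Before each batch, let $x=d(N,M)$. Take $M'$ on a shortest path from $N$ to $M$, at distance $y=\min(x,r/2)$ from $N$. A good batch ends within $y/2$ of $M'$, so the new distance to $M$ is at most $x-y/2$. Any batch ends at distance at most $x+12y$.

Define $\Phi(x)=\log(2x/r)$ for $x\le r/2$ and $\Phi(x)=2x/r-1$ otherwise. This function is concave and increasing, with derivative $1/y$. So a good batch lowers $\Phi$ by at least $1/2$, and any batch raises it by at most $12$. Enlarge $b$ so that a batch is bad with conditional probability at most $1/100$. By the Azuma–Hoeffding inequality, after $q$ batches $\Phi$ has dropped by at least $q/4$, except with probability $e^{-cq}$. Taking $q=C\log(H/\delta)$ proves the claim. ∎

#### A.4.2 Shears

From now on, $x=(p,a)$ denotes a *fixed* splitting of the coordinates.

**Lemma 3.** *Let $S(p,a)=(p,a+t(p))$, where $t$ is smooth, $H$-Lipschitz and bounded by $H\ge2$. Let $0<\delta\le1/2$. With probability at least $1-\delta$, $C\log(DH/\delta)$ blocks compose to a map $\tilde S$ with*
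$$|\tilde S(x)-S(x)|\le\delta(1+|x|)\qquad\text{for all }x.$$
*Each block preserves volume, and its Jacobian is everywhere within $\kappa$ of $I$.*

*Proof.* Put $h=(DH/(\kappa\delta))^4$ and $M=\mathrm{diag}(hI_k,h^{-1}I_k)$. First apply Lemma 2 to $M$ with accuracy $h^{-4}$.

The active space of the next block is almost surely a graph $\{(Ga,a)\}$. Here $G$ has the law of $G_1G_2^{-1}$ for independent Gaussian matrices. By (F5) and Markov's inequality, $\|G\|\le(D/\delta)^3$ with probability at least $1-\delta/3$. In that case, use the block
$$f(p,a)=(p+G\tau,\ a+\tau),\qquad\tau=h^{-1}t\big((p-Ga)/h\big).$$
Its displacement lies in the active space and is constant along that space. It is therefore an additive coupling. Its Jacobian is within $(1+\|G\|)^2H/h^2\le\kappa$ of $I$. Finally, apply Lemma 2 to $M^{-1}$ with accuracy $h^{-4}$.

With $\tilde p=p-h^{-2}Ga$, we have
$$M^{-1}fM(p,a)=\big(p+h^{-2}Gt(\tilde p),\ a+t(\tilde p)\big).$$
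This map is $(1+4H)$-Lipschitz and differs from $S$ by at most $h^{-2}\|G\|H(1+|x|)$. The errors from Lemma 2 multiply its input and output by matrices within $h^{-2}$ of $I$. The claim follows from the choice of $h$. ∎

#### A.4.3 Construction of the flow

We cut the data into cells, give each cell the volume it should have in latent space, and pack the cells into balls.

Let $A=\lceil C_0KD/\varepsilon\rceil$ with $C_0$ large. A quantity is *polynomial* if it is at most $A^C$. A tolerance $\delta=A^{-C_1}$ is chosen last. Apart from the Lipschitz constants of the shears, no polynomial bound below depends on it.

Call a point *interior* to a cubic grid if its distance from all cell boundaries is at least $2\delta$ times the mesh. By averaging over translations, a grid of any mesh can be placed so that a given random vector is interior with probability at least $1-4D\delta$.

A *grid shear* translates one half of the coordinates by a vector that is prescribed by the cell of the other half. We multiply this vector by a smooth cutoff with values in $[0,1]$. The cutoff is supported in the cell and equals one at distance at least $\delta$ times the mesh from its boundary. We use six grid shears with polynomial displacement and polynomial inverse mesh. Lemma 3 realizes each with accuracy $\delta^2$ in $O(\log A)$ blocks.

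**Target volumes.** Place a grid of mesh $\eta=A^{-4}$ for $X$. Take a box of $m^D$ cells, $m=3A^6$, that contains the ball of radius $A^2$. Number these cells by $j$, with probabilities $\pi_j$. For any $x$, let $\pi(x)$ be the probability of its cell. Apply (F2) on every cell, and bound a one-dimensional marginal density by $\int|\nabla\rho|\le\sqrt J$. This gives
$$\mathbb E\log\frac{\rho(X)\eta^D}{\pi(X)}\le\eta^2J\le A^{-1},\qquad\pi_j\le\eta\sqrt J\le A^{-3}.\tag{8}$$

Put $w_j=(1-2/A)\pi_j+1/(Am^D)$. Let $B_r$ be the centered ball of radius $r$. Define $r_0=0$ and $r_j$ by $\mathcal N(B_{r_j})=w_1+\dots+w_j$. The total weight is at most $1-1/A$, so $r_j\le\sqrt D+\sqrt{2\log A}\le A$. Viewing $\phi$ as a function of the radius, set
$$v_j=w_j/\phi(r_{j-1}),\qquad\text{so that}\qquad v_1+\dots+v_j\le|B_{r_j}|.\tag{9}$$

We have $|\log(v_j/\eta^D)|\le CD\log A$. Let $\beta=\kappa/22$. Choose an integer $n\ge\log A$ of order $\log A$ such that $nk\beta$ exceeds this bound. Let $T=\lceil12A^3e^{12\beta n}\rceil$. There are multiples $\ell_j\in[-1,1]$ of $1/T$ with
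$$e^{-1/A}v_j\le\eta^De^{nk\beta\ell_j}\le v_j.\tag{10}$$

**Stage 1: marking.** Index the cells by $(i_1,i_2)$ with $i_1,i_2\in\{0,\dots,m-1\}^k$. A first grid shear maps $(i_1,i_2)$ to $(i_1,i_2+mi_1)$. The second half of the coordinates now determines $j$. Let $R_1$ be a polynomial bound on the norm of the image of the box, with a margin of one.

Put $\Lambda=8Te^{\beta n}R_1$, and fix a unit vector $\mathbf e$ in the first half. A second grid shear adds $\Lambda\ell_j\mathbf e$. Every input from $B_{A^2}$ now lies within $R_1$ of $\Lambda\ell\mathbf e$ for some $\ell\in[-1,1]$. For interior points of cell $j$, we have $\ell=\ell_j$.

**Stage 2: scaling.** Among the next $8n$ blocks, use the first $n$ with $|\Pi\mathbf e|^2\ge1/2$. By Hoeffding's inequality, they exist with probability at least $1-A^{-2}$.

Take a smooth, nondecreasing, $3$-Lipschitz function $\psi_0:\mathbb R\to[-1,1]$ that equals $i/T$ within distance $1/(4T)$ of $i/T$, for all $|i|\le T$. Use the affine coupling
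$$x\mapsto x+(e^{\beta\psi}-1)\,\Pi^\perp(x-\Lambda\psi\mathbf e),\qquad\psi=\psi_0\Big(\frac{\langle x,\Pi\mathbf e\rangle}{\Lambda|\Pi\mathbf e|^2}\Big).$$
Within distance $\Lambda/(8T)$ of $\Lambda\ell_j\mathbf e$, we have $\psi=\ell_j$. There the block fixes the center and stretches the active space by $e^{\beta\ell_j}$. By the choice of $\Lambda$, points that start within $R_1$ of the center never leave this region. So the stage acts on them by an affine map with determinant $e^{nk\beta\ell_j}$.

To check the conditioning, write $x=\Lambda\ell\mathbf e+y$ for any fixed $\ell\in[-1,1]$. Since $|\nabla\psi|\le5/\Lambda$, we have $|x-\Lambda\psi\mathbf e|\le6|y|+\Lambda/T$. One block therefore multiplies $|y|+\Lambda/T$ by at most $1+12\beta$. For inputs from $B_{A^2}$, the choice of $T$ gives $|x-\Lambda\psi\mathbf e|\le\Lambda$ throughout. The Jacobian is then within $2\beta+5(2\beta+2\beta)=\kappa$ of $I$. For arbitrary points, the same recursion with $\ell=0$ bounds the output by $A^C(1+|x|)$.

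**Stage 3: packing.** Without cutoffs and simulation errors, cell $j$ would now be a parallelepiped $P_j\subset B_{2\Lambda}$. It has volume at most $v_j$ and contains the ball of radius $\varrho=\eta e^{-\beta n}/2$ about its center.

Place a grid of mesh $\zeta=\varrho A^{-6}$ for the actual output of Stage 2. Call an input *regular* if it lies in $B_{A^2}$, is interior to the first grid, and has an image interior to the second grid. Then
$$\mathbb P(X\text{ is not regular})\le8D\delta+e^{1-A}.\tag{11}$$

The images of regular points of cell $j$ lie within $A^C\delta^2\le\zeta$ of $P_j$. The fine cubes that contain them lie in the dilation of $P_j$ by $1+A^{-5}$ about its center. By (9), the fine cubes occupied by cells $1,\dots,j$ have total volume at most $|B_{(1+A^{-5})r_j}|$.

List the occupied cubes in the order of the first $j$ that occupies them. Send the $i$th one to the $i$th closest fine cube to the origin. The cubes that meet a ball cover it, so the cubes occupied by cell $j$ land in $B_{r_j+A^{-3}}$.

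All cubes involved lie in a box with polynomially many cubes per side, say $m'$. Four grid shears realize the injection $(i_1,i_2)\mapsto(i_1',i_2')$:
$$(i_1,i_2)\to(i_1,\,i_2+m'i_1)\to(i_1'+m'i_2',\,i_2+m'i_1)\to(i_1'+m'i_2',\,i_2')\to(i_1',i_2').$$
In each step, the unchanged half determines the required translation. The simulation errors are at most $A^C\delta^2<\delta\zeta$, so regular points stay where the cutoffs equal one.

#### A.4.4 Summary

The flow $F$ has $O(\log A)$ blocks. The construction succeeds with probability at least $1-6\delta^2-A^{-2}\ge1-\varepsilon$. On this event, $F$ is $\kappa$-conditioned on $B_{A^2}$. By the change of variables formula and (8),
$$\mathcal L(F(X))\le A^{-1}+\mathbb E\Big[\log\frac{\pi(X)}{\eta^D}-\log\det\nabla F(X)-\log\phi(F(X))\Big].$$

For a regular point of cell $j$, we have $|F(X)|\le r_j+2A^{-3}$. Only Stage 2 changes volume. By (9) and (10), the bracket is at most $C/A+(r_j^2-r_{j-1}^2)/2$. Regular points therefore contribute at most
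$$C/A+\max_j\pi_j\cdot\max_jr_j^2\le C'/A.$$

For every $x$, we have $|F(x)|\le A^C(1+|x|)$ and $|\log\det\nabla F(x)|\le nk\beta$. So the bracket is always at most $A^C(1+|X|^2)$, with $C$ independent of $\delta$. Assumption 1 gives $\mathbb E|X|^4\le CA^2$. By (11) and Cauchy–Schwarz, the remaining points contribute at most $1/A$ once $C_1$ and $C_0$ are large.

The loss is thus at most $C/A\le\varepsilon$. ∎

### A.5 Proof of Proposition 2

Put $\sigma=e^{-8}(1+\kappa)^{-2L}$ and
$$X\sim(1-\sigma^2)\,\mathcal N(0,I)+\sigma^2\,\mathcal N(0,\sigma^2I).$$
Convexity of the Fisher information gives $J(X)\le2D$. Gaussian concentration gives the tail condition with $K=4$.

Let $B$ be the ball of radius $\sigma\sqrt{2D}$. Its probability under the data is $\alpha\ge\sigma^2/2$. On $B$, the model density is at most $(2\pi)^{-D/2}(1+\kappa)^{LD}$. Its probability under the model is therefore
$$\alpha'\le(1+\kappa)^{LD}(2e\sigma^2)^{D/2}=(2e^{-7}\sigma)^{D/2}\le e^{-3D}\sigma^2.$$
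By data processing, the loss is at least
$$\alpha\Big(\log\frac{\alpha}{\alpha'}-1\Big)\ge\frac{\sigma^2}2(3D-2)\ge D\sigma^2=e^{-16}D(1+\kappa)^{-4L}.\qquad∎$$
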